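# Accelerated rates for an unmodified inertial algorithm on smooth nonconvex definable functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nesterov's gradient method with inertial coefficient $\beta n/(n+\alpha)$, without restart, line search or safeguard. The objective is nonconvex and belongs to a family definable in an o-minimal structure, such as the polynomials of a given degree and number of variables. We work in a ball of radius $R$ on which $L$ bounds the scaled derivatives of orders one to four, use the step size $c_0/L$ with $c_0$ absolute, and count iterations as long as the iterates stay in the ball. Suppose that the objective is perturbed once by a random linear form of size $\sigma\le LR/2$, and put $\kappa=LR/\sigma$ and $1-\beta=\kappa^{-1/2}$. Then the expected number of iterations at which the perturbed gradient exceeds $\varepsilon\le\sigma$ is $O(\sqrt\kappa\,\log(LR/\varepsilon))$, even for the worst starting point. This is the accelerated rate of the strongly convex case. Without any perturbation, a suitable $\beta$ gives the deterministic bound $O((LR/\varepsilon)^{2/3}\log(LR/\varepsilon))$. The constants are not explicit, but they depend only on the family and on $\alpha$. No Łojasiewicz exponent enters.

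## 1 Introduction

Let $B\subset\mathbb R^m$ be the closed ball of radius $R$ about the origin, and let $g$ be a possibly nonconvex function of class $C^4$ near $B$. We measure its smoothness by a constant $L>0$ such that
$$\|D^kg(x)\|\le LR^{2-k}\qquad(x\in B,\ k=1,2,3,4).\tag{1}$$
For $a\in\mathbb R^m$ put $g_a(x)=g(x)-\langle a,x\rangle$. We look for critical points of the problem
$$(P_a)\qquad \inf_x g_a(x),$$
where $a=0$ gives the original problem. The algorithm starts from $x_0=y_0\in B$ and reads
$$\begin{cases}x_{n+1}=y_n-s\nabla g_a(y_n),\\ y_{n+1}=x_{n+1}+\beta_{n+1}(x_{n+1}-x_n),\end{cases}\qquad \beta_n=\frac{\beta n}{n+\alpha},\tag{2}$$
with $\alpha\ge0$, $\beta\in(0,1]$ and $s>0$.

Inertial terms go back to Polyak [20], and (2) has the form introduced by Nesterov [16]. For $\alpha=0$ it is the constant momentum method. On strongly convex functions with condition number $\kappa$, that method needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations if $s$ is of order $1/L$ and $1-\beta$ is of order $\kappa^{-1/2}$. For $\beta=1$, (2) is the scheme whose continuous limit was found by Su, Boyd and Candès [23].

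László [15] analyzed (2) without convexity. He assumed $\beta<1$ and $s<2(1-\beta)/L_g$, where $L_g$ is the Lipschitz constant of the gradient. A restriction of the same type appears for the heavy ball method [18]. Under the Kurdyka–Łojasiewicz (KL) property he proved that bounded iterates converge, at asymptotic rates governed by the Łojasiewicz exponent. Later, Josz, Lai and Li [12] obtained $\min_{k\le n}\|\nabla g(x_k)\|=O(1/n)$ for semialgebraic functions with bounded gradient trajectories, fixed momentum and small steps. These results do not show a gain over the gradient method. Indeed, the restriction in [15] keeps the effective step $s/(1-\beta)$ below $2/L_g$.

The Łojasiewicz inequality alone cannot give such a gain, because no first-order method accelerates on the whole Polyak–Łojasiewicz class [25]. Acceleration is known under weakened forms of convexity [8, 10]. There are also safeguarded methods for functions with Lipschitz Hessian that have dimension-free complexity $\tilde O(\varepsilon^{-7/4})$ [2, 11].

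We show that (2), as it stands, does accelerate once the objective is assumed to be definable. Definability is the usual reason for the KL property to hold [14], but it carries more information.

Let $g$ range over a definable family $\mathcal G$, and take $s=c_0/L$, where $c_0$ is an absolute constant. Let $N_\varepsilon(a)$ be the largest number, over all starting points, of iterations with $\|\nabla g_a(y_n)\|>\varepsilon$ that occur before $y_n$ leaves $B$. Let $0<\varepsilon\le\sigma\le LR/2$, and let $a$ be uniformly distributed in the ball of radius $\sigma$. Our main result gives
$$\mathbb E\,N_\varepsilon(a)\le C\sqrt\kappa\,\Big(\alpha+\log\frac{LR}{\varepsilon}\Big)\qquad\text{for }\ \kappa=\frac{LR}{\sigma},\quad 1-\beta=\kappa^{-1/2},\tag{3}$$
where $C$ depends only on $\mathcal G$. For this count, a random linear term of size $\sigma$ therefore acts like strong convexity with modulus $\sigma/R$, although it leaves the Hessian unchanged. We prove a bound for every $\beta<1$. Its dependence on $\beta$ is the one seen on quadratics. Without perturbation we obtain
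$$N_\varepsilon(0)\le C\Big(\frac{LR}{\varepsilon}\Big)^{2/3}\Big(\alpha+\log\frac{LR}{\varepsilon}\Big)\qquad\text{for }\ 1-\beta=\Big(\frac{\varepsilon}{LR}\Big)^{2/3}.\tag{4}$$
Up to the logarithm, (4) is the guarantee known for Nesterov's method on convex functions [21]. For $\beta=1$ and $\alpha$ a large multiple of $\log(LR/\varepsilon)$, we get corresponding bounds on the first time at which the gradient is small.

These statements have three limitations. The constant $C$ is not explicit and may grow very fast with the dimension. The estimates concern critical points, which need not be minimizers. Finally, they count the iterates with large gradient rather than bound the last iterate, since the sequence may rest near a saddle point before moving on.

The estimate (3) is a smoothed complexity bound in the sense of Spielman and Teng [22]. The closest result we know is due to Cortild and Cartis [3]. They treat convex functions and a random perturbation that makes them strongly convex. It is also known that generic linear perturbations of semialgebraic problems have nondegenerate minimizers [6], and quantitative Sard theorems [24] control the Hessian at critical points. Such information is local, whereas (3) covers the whole run.

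In Section 2 we first prove a decrease property for a step size independent of $\beta$. It uses a modified energy, as in backward error analysis [9], and the damping produced by evaluating the gradient at $y_n$ (see [21]). We then show that slow decrease is always certified by $2^m$ iterates. This combines a multiplier argument, of a kind familiar in mechanics [19], with the finiteness principle of Fefferman and Shvartsman [7]. The certificates are definable, so they can be followed along curves, much as points of small gradient are followed in [4, 14]. Section 3 derives the rates.

## 2 The convergence of the generated sequences

Throughout the paper we assume (1), $\|a\|\le LR$ and $0<s\le c_0/L$, where $c_0$ is fixed in Theorem 1. We put
$$n^*=\sup\{n:\ y_0,\dots,y_n\in B\}\in\mathbb N\cup\{\infty\}.$$

Replace $g$ by $x\mapsto sR^{-2}g(Rx)$, the iterates by $x_n/R$ and $y_n/R$, and $a,\sigma,\varepsilon$ by their multiples with the factor $s/R$. This leaves the algorithm and the quantities $sL$, $R/(s\sigma)$ and $R/(s\varepsilon)$ unchanged, and gives
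$$R=s=1,\qquad L\le c_0.$$
We call these the *normalized units*. All lemmas and proofs are written in them. With $w_n=y_n-x_n$ and $p_n=\nabla g_a(y_n)$, the algorithm becomes
$$w_0=0,\qquad w_{n+1}=\beta_{n+1}(w_n-p_n),\qquad y_{n+1}-y_n=w_{n+1}-p_n.\tag{5}$$

**Theorem 1.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds in normalized units, for arbitrary coefficients $\beta_n\in[0,1]$. There are numbers $E_n$, $n\le n^*$, with $E_0=g_a(x_0)+\frac14\|p_0\|^2$ and*

(i) $0\le E_n-g_a(y_n)\le\|w_n\|^2+\|p_n\|^2$;

(ii) $E_n-E_{n+1}\ge\frac1{144}\big(\|p_n\|^2+(1-\beta_{n+1})\|w_n\|^2\big)$ *for* $n<n^*$;

(iii) $E_0-E_n\le1$ *and* $\|w_n\|+2\|p_n\|\le\frac12$.

**Proof.** All constants in this proof are absolute. The derivatives of $g_a$ of orders one to four are bounded on $B$ by $\eta=2L$, and we may assume $\eta\le1$. For $y\in B$ and $w\in\mathbb R^m$ write $p=\nabla g_a(y)$ and $H=\nabla^2g(y)$, and define
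$$G=g_a(y)+\tfrac14\|w\|^2+\tfrac14\|w-p\|^2+\tfrac1{12}\langle Hw,w\rangle-\tfrac13\langle Hw,p\rangle,\qquad J=\|w\|^2\langle y,w\rangle.$$

Fix $n<n^*$ and assume $\|w_n\|\le1$. We omit the index $n$ and use a prime for the index $n+1$. Put
$$b=1-\beta_{n+1},\quad v=w-p,\quad d=y'-y,\quad D=b\|v\|^2+\|p\|^2+\|p'\|^2,\quad \chi^2=D+\|w\|^4.$$
By (5), $w'-w=-p-bv$ and $d=w'-p$. Since $D$ is bounded, we get
$$\|w'-w\|+\|d-w\|=O(\sqrt D),\qquad b\|v\|\|w\|=O(D),\qquad \|w\|^2+\|w'\|^2+\|d\|^2=O(\chi).$$
Together with $\|H'-H\|\le\eta\|d\|$ and $p'-p=Hd+O(\eta\|d\|^2)$, this gives
$$Hw=p'-p+O(\eta\chi),\qquad H'w'-Hw=O(\eta\chi).$$

The corrected trapezoidal rule on the segment $[y,y']$ yields
$$g_a(y')-g_a(y)=\tfrac12\langle p+p',d\rangle-\tfrac1{12}\langle(H'-H)d,d\rangle+O(\eta\chi^2).$$
Moreover,
$$\begin{aligned}\langle H'w',w'\rangle-\langle Hw,w\rangle&=\langle(H'-H)w',w'\rangle+2\langle Hw,w'-w\rangle+O(\eta\chi^2)\\&=\langle(H'-H)d,d\rangle-2\langle p'-p,p\rangle+O(\eta\chi^2),\\ \langle H'w',p'\rangle-\langle Hw,p\rangle&=\langle H'w'-Hw,p'\rangle+\langle Hw,p'-p\rangle=\|p'-p\|^2+O(\eta\chi^2).\end{aligned}$$
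The remaining part of $G'-G$ equals
$$\tfrac12\|w'\|^2-\tfrac12\langle w',p'\rangle+\tfrac14\|p'\|^2-\tfrac12\|v\|^2-\tfrac12\langle v,p\rangle-\tfrac14\|p\|^2.$$
When these contributions are added, the terms in $H'-H$, $\langle w',p'\rangle$ and $\langle p,p'\rangle$ cancel. We obtain
$$\begin{aligned}G'-G&=-\tfrac{1-(1-b)^2}2\|v\|^2-\tfrac b2\langle p,v\rangle-\tfrac{11}{12}\|p\|^2-\tfrac1{12}\|p'\|^2+O(\eta\chi^2)\\&\le-\tfrac1{12}D+O(\eta\chi^2).\end{aligned}\tag{6}$$

The function $J$ absorbs the term $\|w\|^4$ in the error. Since $\|y'\|\le1$, Young's inequality gives, for some $C_1\ge1$,
$$\begin{aligned}J'-J&=\|w\|^2\langle d,w\rangle+\big\langle y',\|w'\|^2w'-\|w\|^2w\big\rangle\\&\ge\|w\|^4-O\big(\|w\|^2\sqrt D+D\big)\ge\tfrac12\|w\|^4-C_1D.\end{aligned}\tag{7}$$
Put $E=G-J/(100C_1)$. If $c_0$ is small, (6) and (7) imply $E'-E\le-D/48$. This gives (ii), because $\|p\|^2+b\|w\|^2\le3D$.

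The quadratic form $\frac14\|w\|^2+\frac14\|w-p\|^2$ lies between $\frac1{12}$ and $\frac23$ times $\|w\|^2+\|p\|^2$. Hence, for $c_0$ small and $\|w\|\le2$,
$$\tfrac1{24}(\|w\|^2+\|p\|^2)\le E-g_a(y)\le\|w\|^2+\|p\|^2.\tag{8}$$

It remains to remove the assumption $\|w_n\|\le1$. Note that $w_0=0$ and $E_0-\min_Bg_a\le3\eta$. Suppose that $\|w_k\|\le1$ for all $k\le n$, where $n<n^*$. Then $\|w_{n+1}\|\le2$ and $E_{n+1}\le E_0$, so (8) gives $\|w_{n+1}\|^2\le72\eta$. For small $c_0$ this closes the induction and proves (i) and (iii). ∎

**Remark 2.** In the original units, Theorem 1 gives $g_a(y_n)\le g_a(x_0)+sL^2R^2$ and $\|y_{n+1}-y_n\|\le R/2$ for $n\le n^*$. Consequently $n^*=\infty$ whenever $\|x_0\|\le R/2$ and
$$g(x)>g(x_0)+2\|a\|R+sL^2R^2\qquad\text{for }R/2\le\|x\|\le R.$$
For a coercive function of class $C^4$ this is achieved by choosing $R$ large, and then $s$ and $\|a\|$ small. These choices do not depend on $\alpha$ or $\beta$.

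We now introduce the structural assumption.

**Definition 1.** Fix an o-minimal structure on the real field [5]. A family $\mathcal G=(g^\lambda)$ of functions on subsets of $\mathbb R^m$, indexed by a finite-dimensional parameter $\lambda$, is *definable* if the set of all triples $(\lambda,x,g^\lambda(x))$ is definable.

The polynomials of degree at most $d$ in $m$ variables form such a family. So do the least squares losses of a neural network with fixed architecture, fixed sample size and $\tanh$ activation, the data being the parameter. A single function analytic near $B$ is another example.

From now on $g\in\mathcal G$, and $C$ denotes constants that depend only on $\mathcal G$. The normalized functions again form a definable family. We use two known results. The first collects consequences of definable choice and cell decomposition [5, Chapters 3, 6, 7].

**Lemma 3.** (i) *A point can be selected in each nonempty fibre of a definable set by means of a definable map.*

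(ii) *Consider a definable family of maps $u:S\to\mathbb R^k$, where $S\subseteq\mathbb R$ may depend on the parameter. Each $S$ is a union of a uniformly bounded number of points and open intervals, such that on every interval each coordinate of $u$ is $C^1$, monotone and of constant sign. In particular, if $\|u\|\le U$ and $\delta>0$, then*
$$\int_S\|u'\|\le C'U,\qquad \int_S\frac{\|u'\|}{\|u\|+\delta}\le C'\log\Big(1+\frac U\delta\Big),\tag{9}$$
*where $C'$ depends only on the family.*

Every set and map to which we apply Lemma 3 is defined by a first-order formula from $g$ and finitely many real parameters. Each selection is made once for all values of these parameters. The resulting constants therefore depend only on $\mathcal G$.

**Lemma 4** (Fefferman–Shvartsman [7, Theorem 1.1]). *Let $F$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^m$ points has a $1$-Lipschitz selection. Then $F$ has a $\gamma$-Lipschitz selection, where $\gamma$ depends only on $m$.*

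Let $K\ge2$ be an integer. A set $\mathcal J$ of consecutive indices is a *$K$-range* if
$$1/K\le1-\beta_{n+1}\le4/K\qquad(n\in\mathcal J).$$
For $\beta<1$ and $K=\lceil1/(1-\beta)\rceil$, the set $\{n\ge\alpha K\}$ is a $K$-range. Indeed, $1/K\le1-\beta\le2/K$ and $1-\beta\le1-\beta_{n+1}\le1-\beta+\alpha/(n+1+\alpha)$.

We cut $\mathcal J\cap[0,n^*)$ into consecutive *blocks* of $K$ indices. At most $K$ indices of $\mathcal J\cap[0,n^*]$ are left over. The *size* of the block starting at $n_0$ is
$$\rho=(E_{n_0}-E_{n_0+K})^{1/2}\in[0,1].$$
By Theorem 1(ii) and (5), sums over a block of size $\rho$ satisfy
$$\sum\|p_n\|^2\le144\rho^2,\qquad\sum\|w_n\|^2\le144K\rho^2,\qquad\sum\|y_{n+1}-y_n\|^2=O(K\rho^2),\tag{10}$$
with an absolute constant in the last estimate.

The next notion describes the obstruction to fast decrease. It involves a constant $A\ge1$, depending only on $m$, which is fixed in Lemma 5.

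**Definition 2.** Let $\rho>0$ and $E\in\mathbb R$. Consider points $z_1,\dots,z_{2^m}\in B$, not necessarily distinct, and put $e_i=g_a(z_i)-E$. They form a *barrier of size $\rho$ at level $E$* for $g_a$ if the following two conditions hold.

(B1) $\|z_i-z_j\|\le AK\rho$ and $|e_i|\le AK\rho^2$ for all $i,j$.

(B2) There are no vectors $v_1,\dots,v_{2^m}$ such that, for all $i,j$,
$$\|v_i\|\le K\rho,\qquad\|v_i-v_j\|\le\|z_i-z_j\|+\rho,\qquad\langle\nabla g_a(z_i),v_i\rangle\ge A\rho^2-|e_i|.$$

Being a barrier is a definable condition on the points and on $(g,a,K,\rho,E)$. It makes no reference to the algorithm.

**Lemma 5.** *If $A=A(m)$ is large enough, the following holds. If the block starting at $n_0$ has size $\rho>0$, then $g_a$ has a barrier of size $\rho$ at every level $E\in[E_{n_0+K},E_{n_0}]$.*

**Proof.** Renumber the block as $0,\dots,K-1$ and put $e_n=g_a(y_n)-E$. The implied constants below are absolute. By Theorem 1(i), (10) and the Cauchy–Schwarz inequality,
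$$\sum|e_n|=O(K\rho^2),\qquad\sum\big(\|w_n\|+\|p_n\|+\|y_{n+1}-y_n\|\big)=O(K\rho).$$
Hence, for large $A$, any $2^m$ iterates of the block satisfy (B1).

Suppose that no such tuple is a barrier. Give the block the metric $\|y_n-y_k\|+\rho$ for $n\ne k$, and set
$$F(n)=\{v:\ \|v\|\le K\rho,\ \langle p_n,v\rangle\ge A\rho^2-|e_n|\}.$$
Since (B2) fails for every tuple, these sets are nonempty and satisfy the hypothesis of Lemma 4. We obtain vectors $V_n\in F(n)$ with
$$\|V_n-V_k\|\le\gamma(\|y_n-y_k\|+\rho).$$

Put $\zeta_n=\min\{n+1,K-1-n\}/K$. Then $\zeta_{-1}=\zeta_{K-1}=0$ and $|\zeta_n-\zeta_{n-1}|\le1/K$. Also $0\le\zeta_n\le1$ on the block and $\sum\zeta_n\ge K/5$. Therefore
$$\tfrac15AK\rho^2\le\sum|e_n|+\sum\zeta_n\langle V_n,p_n\rangle.$$
By (5),
$$p_n=(w_n-w_{n+1})-(1-\beta_{n+1})(w_n-p_n).$$
The second term contributes at most $4\rho\sum\|w_n-p_n\|=O(K\rho^2)$ to the last sum. Summation by parts shows that the first term contributes
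$$\sum\langle\zeta_nV_n-\zeta_{n-1}V_{n-1},w_n\rangle\le(1+\gamma)\rho\sum\|w_n\|+\gamma\sum_{n\ge1}\|w_n\|\|y_n-y_{n-1}\|.$$
By (10) this is $O((1+\gamma)K\rho^2)$. Thus $A=O(1+\gamma)$, which is false for large $A$. ∎

Next we show that a barrier cannot change its level without moving or deforming.

**Lemma 6.** *Let $a$, $E$ and the points $z_i$ be $C^1$ functions of a real variable $t$. Suppose that for each $t$ the $z_i$ form a barrier of size $\rho(t)$ at level $E$ for $g_a$. Then*
$$|E'+\langle a',z_1\rangle|\le C\Big(K\rho\|a'\|+\frac\rho K\|z_1'\|+\rho^2\nu\Big),\tag{11}$$
*where*
$$\nu=\sum_{i,j}\frac{\|z_i'-z_j'\|}{\|z_i-z_j\|+\rho}+\sum_i\frac{|e_i'|}{|e_i|+\rho^2}.$$

**Proof.** Put $\Theta=E'+\langle a',z_1\rangle$. Differentiating $e_i=g(z_i)-\langle a,z_i\rangle-E$ gives
$$\langle\nabla g_a(z_i),z_i'\rangle=\Theta+e_i'+\langle a',z_i-z_1\rangle.$$
Take any $\tau>\|z_1'\|/(K\rho)+(A+1)\nu$. Let $v_i=\pm z_i'/\tau$, with the sign of $\Theta$.

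By (B1), $\|z_i'\|\le\|z_1'\|+(A+1)K\rho\nu\le K\rho\tau$. The $v_i$ therefore satisfy the first two inequalities in (B2). Furthermore,
$$\langle\nabla g_a(z_i),v_i\rangle\ge\frac{|\Theta|-AK\rho\|a'\|}{\tau}-|e_i|-\rho^2.$$
The third inequality in (B2) must fail for some $i$. Hence $|\Theta|\le AK\rho\|a'\|+(A+1)\rho^2\tau$. Letting $\tau$ decrease to its lower bound proves (11). ∎

If the barriers in Lemma 6 come from a definable family of paths and $\rho_0\le\rho(t)\le\rho_1$, then (B1) and (9) give
$$\int\|z_1'\|\,dt\le C,\qquad\int\nu\,dt\le C\log\frac{K\rho_1}{\rho_0}.\tag{12}$$

Fix $\delta\in(0,1)$. Let $S_a$ be the set of levels at which $g_a$ has a barrier with size in $[\delta,1]$. For $E\in S_a$, select definably such a barrier $(z_i(a,E))_i$ whose size $\rho(a,E)$ is at most twice the infimum of these sizes. Applying Lemma 6 with $a$ fixed and $t=E$, we find that
$$1\le C\Big(\frac\rho K\|\partial_Ez_1\|+\rho^2\nu\Big)\tag{13}$$
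at all but finitely many $E\in S_a$. For $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge\delta$ we put
$$S_{a,r}=\{E\in S_a:\ r/2<\rho(a,E)\le r\}.$$
These sets partition $S_a$.

**Lemma 7.** *Let $\rho_j$ be the sizes of the blocks of a $K$-range. Let $\omega>0$ be nondecreasing, with $\omega(\rho)/\rho^2$ nonincreasing. Then, for every starting point,*
$$\sum_{j:\ \rho_j\ge\delta}\omega(\rho_j)\le C\int_{S_a}\omega(\rho)\Big(\frac{\|\partial_Ez_1\|}{K\rho}+\nu\Big)\,dE,\qquad\rho=\rho(a,E).\tag{14}$$

**Proof.** The $j$-th block corresponds to an interval of levels of length $\rho_j^2$, and these intervals have disjoint interiors. If $\rho_j\ge\delta$, Lemma 5 shows that the interval lies in $S_a$ and that $\rho(a,E)\le2\rho_j$ on it. There we have $\omega(\rho_j)/\rho_j^2\le4\omega(\rho)/\rho^2$. The sum in (14) is thus at most $4\int_{S_a}\omega(\rho)\rho^{-2}\,dE$. Now apply (13). ∎

The first consequence is convergence, with a step size that does not shrink as $\beta$ approaches $1$.

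**Theorem 8.** *Let $g\in\mathcal G$ satisfy (1), and let $\|a\|\le LR$, $0<s\le c_0/L$, $\alpha\ge0$ and $\beta\in(0,1)$. For every $x_0\in B$ the following statements hold.*

(a) $\displaystyle\sum_{n<n^*}\|y_{n+1}-y_n\|\le\frac{CR}{1-\beta}\Big(\alpha+\log\frac2{1-\beta}\Big)$.

(b) *If $n^*=\infty$, then $(x_n)$ and $(y_n)$ converge to the same critical point of $g_a$.*

**Proof.** Take $K=\lceil1/(1-\beta)\rceil$ and $\mathcal J=\{n\ge\alpha K\}$. Use Lemma 7 with $\omega(\rho)=\rho$. By (12), applied on $S_a$ and on each $S_{a,r}$,
$$\sum_{j:\ \rho_j\ge\delta}\rho_j\le\frac CK+C\sum_r r\log K\le C\log K.$$
This bound does not depend on $\delta$, so $\sum_j\rho_j\le C\log K$. By (10), the steps in the $j$-th block have total length at most $CK\rho_j$. At most $(\alpha+1)K+1$ steps lie outside the blocks, and each has length at most $1/2$. This proves (a).

If $n^*=\infty$, then $(y_n)$ converges by (a). Theorem 1(ii) and (iii) give $p_n\to0$ and $w_n\to0$, which proves (b). ∎

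## 3 Convergence rates

We write
$$N_\varepsilon(a)=\sup_{x_0\in B}\#\{n\le n^*:\ \|\nabla g_a(y_n)\|>\varepsilon\},$$
and $N_\varepsilon(a;\mathcal J)$ for the same quantity with $n$ restricted to $\mathcal J$. Both are Borel functions of $a$, because their superlevel sets are countable unions of definable sets.

In normalized units we take $\delta=\varepsilon/12$ from now on. By (10), a block of size $\rho$ contains at most $\min\{K,\rho^2/\delta^2\}$ indices with $\|p_n\|>\varepsilon$. It contains none if $\rho<\delta$.

We begin with the bound that needs no randomness.

**Theorem 9.** *Let $g\in\mathcal G$ satisfy (1), and let $0<s\le c_0/L$, $\alpha\ge0$, $\beta\in(0,1)$ and $0<\varepsilon\le LR$. For every $a$ with $\|a\|\le LR$, in particular for $a=0$,*
$$N_\varepsilon(a)\le C\left[\frac1{1-\beta}\Big(\alpha+\log\frac{2R}{(1-\beta)s\varepsilon}\Big)+\frac{R\sqrt{1-\beta}}{s\varepsilon}\right].$$

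**Proof.** Let $\mathcal J$ be a $K$-range. Apply Lemma 7 with $\omega(\rho)=\min\{K,\rho^2/\delta^2\}$. Since $\omega(\rho)\le K$ and $\omega(\rho)/\rho\le\sqrt K/\delta$, the estimates (12) give
$$N_\varepsilon(a;\mathcal J)\le C\Big(K\log\frac K\varepsilon+\frac1{\varepsilon\sqrt K}\Big).\tag{15}$$
The at most $K$ indices left over are included in this bound. Take $K=\lceil1/(1-\beta)\rceil$ and $\mathcal J=\{n\ge\alpha K\}$, add the indices $n<\alpha K$, and return to the original units. ∎

The term $1/(\varepsilon\sqrt K)$ in (15) comes from barriers that travel a long way while their level changes little. This happens along a long and nearly flat valley. We now show that for a random linear term such valleys are short on average. Put
$$\ell_r(a)=\int_{S_{a,r}}\|\partial_Ez_1(a,E)\|\,dE.$$

**Lemma 10.** *Let $a$ be uniformly distributed in the ball of radius $\sigma\le L$ about the origin. There is a definable function $D_r$ with values in $[0,2]$ such that $\ell_r\le CD_r$ and*
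$$\mathbb E\,D_r(a)\le C\Big(Kr+\frac r{K\sigma}+\frac{r^2\log K}\sigma\Big).\tag{16}$$

**Proof.** Let $\Omega$ be the set of those $a$ in the ball for which $S_{a,r}\ne\emptyset$. Put $D_r=0$ outside $\Omega$. For $a\in\Omega$ define
$$D_r(a)=\sup\big\{\|z_1(a,E^+)-z_1(a,E^-)\|:\ E^-\le E^+,\ [E^-,E^+]\subseteq S_{a,r}\big\}.$$
By Lemma 3(ii), apart from finitely many points, $S_{a,r}$ consists of at most $C$ intervals on which the coordinates of $z_1$ are monotone. Hence $\ell_r\le CD_r$.

Integrating (13) over $S_{a,r}$ and using (12), we see that the measure of $S_{a,r}$ is at most
$$U=C\Big(\frac rK+r^2\log K\Big).$$
For $a\in\Omega$, select definably a pair $E^\pm(a)$ as in the definition of $D_r$ such that the points $z^\pm(a)=z_1(a,E^\pm(a))$ satisfy $\|z^+-z^-\|\ge D_r/2$. Then
$$0\le E^+-E^-\le U.$$

Fix $k\in\{1,\dots,m\}$ and freeze all coordinates of $a$ except $a_k$. Let $\Omega_k\subseteq[-\sigma,\sigma]$ be the resulting slice of $\Omega$. Apply Lemma 6 with $t=a_k$ to the barriers at the levels $E^\pm(a)$. Write $z_k^\pm$ for the $k$-th coordinate of $z^\pm$. Integrating (11) and using (12) gives
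$$\int_{\Omega_k}\big|\partial_kE^\pm+z_k^\pm\big|\,da_k\le C(Kr\sigma+U).$$
On the other hand, (9) gives
$$\int_{\Omega_k}\big|\partial_k(E^+-E^-)\big|\,da_k\le CU.$$
At all but finitely many points of $\Omega_k$,
$$z_k^+-z_k^-=(\partial_kE^++z_k^+)-(\partial_kE^-+z_k^-)-\partial_k(E^+-E^-).$$
Therefore $\int_{\Omega_k}|z_k^+-z_k^-|\,da_k\le C(Kr\sigma+U)$.

Integrate over the other coordinates in $[-\sigma,\sigma]^{m-1}$, sum over $k$, and divide by the volume of the ball. This yields $\mathbb E\,D_r\le C(Kr+U/\sigma)$, which is (16). ∎

We can now prove the main result.

**Theorem 11.** *Let $\mathcal G$ be a definable family. There is a constant $C$ with the following property. Let $g\in\mathcal G$ satisfy (1), and let $0<s\le c_0/L$, $\alpha\ge0$, $\beta\in(0,1)$ and $\varepsilon,\sigma\in(0,LR]$. If $a$ is uniformly distributed in the ball of radius $\sigma$ about the origin, then*
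$$\mathbb E\,N_\varepsilon(a)\le C\left[\frac\alpha{1-\beta}+\Big(\frac1{1-\beta}+\frac{(1-\beta)R}{s\sigma}\Big)\log\frac{2R}{(1-\beta)s\varepsilon}\right].$$

**Proof.** Let $\mathcal J$ be a $K$-range. Only the blocks with $\rho_j\ge\delta$, and at most $K$ further indices, contribute to $N_\varepsilon(a;\mathcal J)$. Lemma 7 with $\omega=1$, together with (12) and Lemma 10, gives
$$N_\varepsilon(a;\mathcal J)\le CK\log\frac K\delta+C\sum_r\frac{D_r(a)}r.$$
The right-hand side does not depend on the starting point. The sum has at most $1+\log_2(1/\delta)$ terms.

If $r>K\sigma$, then $D_r/r\le2/(K\sigma)$. If $r\le K\sigma$, then (16) gives
$$\frac{\mathbb E\,D_r}r\le C\Big(K+\frac1{K\sigma}+\frac{r\log K}\sigma\Big).$$
The last terms form a geometric series with sum at most $CK\log K$. Consequently,
$$\mathbb E\,N_\varepsilon(a;\mathcal J)\le C\Big(K+\frac1{K\sigma}\Big)\log\frac K\varepsilon.\tag{17}$$
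Take $K=\lceil1/(1-\beta)\rceil$ and $\mathcal J=\{n\ge\alpha K\}$, add the indices $n<\alpha K$, and return to the original units. ∎

**Remark 12.** The factor in front of the logarithm is already needed for quadratics. Let $m=1$, $\alpha=0$ and $g(x)=\mu x^2/2$ with $\mu=4\sigma/R\le L$. The error $x_n-a/\mu$ satisfies a linear recurrence whose characteristic roots $\lambda_1,\lambda_2$ obey
$$\lambda_1\lambda_2=\beta(1-s\mu),\qquad(1-\lambda_1)(1-\lambda_2)=s\mu,\qquad(1-\lambda_1)+(1-\lambda_2)\ge1-\beta.$$
The contraction factor $q=\max|\lambda_i|$ therefore satisfies
$$1-q\le\min\Big\{1-\beta+s\mu,\ \frac{2s\mu}{1-\beta},\ \sqrt{s\mu}\Big\}.$$
Thus, whenever $1-\beta\ge s\mu$,
$$\frac1{1-q}\ge\frac14\Big(\frac1{1-\beta}+\frac{1-\beta}{s\mu}\Big),$$
which has the form appearing in Theorem 11. Moreover, no choice of $\beta$ makes $1/(1-q)$ smaller than $(s\mu)^{-1/2}$.

Choosing the parameters in Theorems 9 and 11 gives the rates announced in the introduction.

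**Corollary 13.** *Let $g\in\mathcal G$ satisfy (1), and let $s=c_0/L$, $\alpha\ge0$ and $0<\varepsilon\le\sigma\le LR/2$. Put $\kappa=LR/\sigma$ and $\Lambda=\log(LR/\varepsilon)$, and let $a$ be distributed as in Theorem 11.*

(a) *If $1-\beta=(\varepsilon/(LR))^{2/3}$, then $N_\varepsilon(0)\le C(LR/\varepsilon)^{2/3}(\alpha+\Lambda)$.*

(b) *If $1-\beta=\kappa^{-1/2}$, then $\mathbb E\,N_\varepsilon(a)\le C\sqrt\kappa\,(\alpha+\Lambda)$.*

(c) *If $\sigma=\varepsilon$ in* (b)*, then the expected number of indices $n\le n^*$ with $\|\nabla g(y_n)\|>2\varepsilon$ is at most $C\sqrt{LR/\varepsilon}\,(\alpha+\Lambda)$.*

Part (c) follows from (b) because $\|\nabla g-\nabla g_a\|\le\sigma$. It concerns the gradient of the original objective. Its order is the one that Nesterov [17] obtained for convex functions by adding a quadratic term.

The estimates (15) and (17) also cover $\beta=1$. In that case the inertial coefficient need not be tuned to $\kappa$. The logarithmic choice of $\alpha$ below is borrowed from the strongly convex analysis in [1].

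**Corollary 14.** *Keep the assumptions and notation of Corollary 13, but let $\beta=1$ and $\alpha\ge1$.*

(a) *Let $a=0$, $\alpha\ge C\Lambda$ and $T=9\alpha(LR/\varepsilon)^{2/3}$. For every starting point, either $n^*<T$, or $\|\nabla g(y_n)\|\le\varepsilon$ for some $n\le T$.*

(b) *Let $a$ be random and $T=9\alpha\sqrt\kappa$. With probability at least $1-C\Lambda/\alpha$, the following holds for every starting point: either $n^*<T$, or $\|\nabla g_a(y_n)\|\le\varepsilon$ for some $n\le T$.*

**Proof.** Take $K=\lceil8(LR/\varepsilon)^{2/3}\rceil$ in (a) and $K=\lceil8\sqrt\kappa\rceil$ in (b). Since $1-\beta_{n+1}=\alpha/(n+1+\alpha)$, the set
$$\mathcal J=\{n\in\mathbb N:\ \alpha K/4\le n+1+\alpha\le\alpha K\}$$
is a $K$-range. It has at least $\alpha K/2$ elements, all at most $T$. If both alternatives fail for some starting point, then $N_\varepsilon(a;\mathcal J)\ge\alpha K/2$.

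In case (a), (15) gives $N_\varepsilon(0;\mathcal J)\le CK\Lambda$. This is a contradiction when $\alpha/\Lambda$ is large enough. In case (b), (17) gives $\mathbb E\,N_\varepsilon(a;\mathcal J)\le CK\Lambda$, and Markov's inequality completes the proof. ∎

**Remark 15.** For polynomials, condition (1) reduces to the usual Lipschitz condition. Let $g$ have degree at most $d\ge2$, let $\|\nabla^2g\|\le L_g$ on $B$, and suppose that $B$ contains a critical point of $g$. Kellogg's inequality [13] states that $\sup_B\|\nabla P\|\le d^2R^{-1}\sup_B|P|$ for polynomials $P$ of degree at most $d$. Applied to the second and third directional derivatives of $g$, it gives (1) with $L=d^4L_g$. All the results above then hold with the step size $c_0/(d^4L_g)$ and a constant $C$ depending only on $d$ and $m$.

## 4 Conclusions

On a definable family of functions satisfying (1), algorithm (2) admits a step size of order $1/L$ for all values of the inertial parameter, as long as its iterates remain in the ball. With such a step the inertial term produces acceleration. After one random linear perturbation, the expected number of iterates with large gradient obeys the same bound as in the strongly convex case, up to a constant depending on the family. Without perturbation we obtained the exponent $2/3$, against the exponent $1$ implied by [12]. The estimates are uniform in the starting point and hold from the first iteration.

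Several questions remain. We do not know whether the exponent $2/3$ in (4) can be lowered to $1/2$ for the unperturbed algorithm. We have not estimated $C$, and it would be useful to identify families for which it grows only polynomially with the dimension. Finally, the energy of Theorem 1 uses four derivatives, so the argument does not apply directly to the proximal version of (2) proposed in [15].
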